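# A Short Proof of Exact Solvability in Ensemble Inverse Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babier et al. (2021) fit the cost vector of a linear program to several observed decisions under three loss measures. Their main result solves each non-convex model exactly, for arbitrary data, and compares the optimal losses. We give a short, self-contained proof. The key step is a count showing that a basic solution of the relevant linear program never has a zero cost vector. For the relative duality gap, this replaces a norm threshold, an auxiliary non-convex problem, and a polyhedral decomposition by three linear programs, under any normalization. The decision space result reduces to finding a zero column in a non-negative matrix. The comparison of losses follows from one substitution, which also covers infeasible data and gives the best constant.

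## 1. Introduction

Recorded decisions carry information about the objective that produced them, and inverse optimization is a means of extracting it. Applications range from traffic equilibria (Bertsimas et al. 2015) to cancer therapy (Chan et al. 2014); see Chan et al. (2025) for a survey.

When no cost vector makes all observations optimal, a loss must be chosen. In the *objective space*, one penalizes the absolute duality gap (Bertsimas et al. 2015) or the relative duality gap (Chan et al. 2014). In the *decision space*, one penalizes the distance to an optimal decision (Aswani et al. 2018). Chan et al. (2019) solved all three models for a linear program (LP) with one feasible observation. Babier et al. (2021) treated an ensemble of observations, any of which may be infeasible. This paper simplifies their analysis.

### 1.1. Motivating result

The main result of Babier et al. (2021) is spread over several statements:

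- Under the $\infty$-norm normalization, the absolute duality gap model reduces to $2n$ LPs, where $n$ is the number of variables (their Theorem 2).
- The relative duality gap model reduces to three norm-constrained problems (their Proposition 5 and Theorem EC.1).
- The decision space model reduces to one convex problem per constraint (their Theorem 3).
- For feasible data, the optimal decision space loss is at least the optimal absolute duality gap (their Theorem 4).

Most of the work lies in the second and fourth items. The second keeps the cost vector away from zero with a non-convex constraint, whose right-hand side comes from another non-convex problem. The fourth is obtained by first solving both of the models being compared. We show that these steps can be omitted.

### 1.2. Contributions

We prove all four statements without using any result from the inverse optimization literature. In particular:

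1. We solve the relative duality gap model with three LPs for every norm, using a counting argument. The original reduction is an immediate consequence.
2. We prove the decision space theorem directly, with no projection lemma or exchange of solutions.
3. We compare the two losses without solving either model or assuming feasible data. The original inequality needs a condition on the normalization, which we determine exactly.

The proofs are collected in the Electronic Companion at the end of the paper.

## 2. Background on ensemble inverse linear optimization

We use the setting of Babier et al. (2021). The forward problem minimizes $c^\top x$ over
$$\mathcal P=\{x\in\mathbb R^n \mid Ax\ge b\},$$
where $A$ has rows $a_1^\top,\dots,a_m^\top$. As in that paper, $\mathcal P$ has non-empty interior and none of its constraints is redundant. Hence every $a_i$ is non-zero, and an interior point $x^\circ$ satisfies $Ax^\circ>b$. We write $e_i$ for a unit vector and $\mathbf 1$ for a vector of ones.

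The observations $\hat x_1,\dots,\hat x_Q\in\mathbb R^n$ are arbitrary. Given a norm $\|\cdot\|_N$, each model imposes
$$A^\top y=c,\qquad y\ge0,\qquad \|c\|_N=1. \tag{1}$$
The remaining variables are scalars $\epsilon_q$ or vectors $\delta_q$, and $1\le p\le\infty$:
$$
\begin{aligned}
\mathbf{GIO}_{\rm A}:\quad&\min\ \sum_q|\epsilon_q| &&\text{s.t. (1)},\quad c^\top\hat x_q=b^\top y+\epsilon_q\quad\forall q,\\
\mathbf{GIO}_{\rm R}:\quad&\min\ \sum_q|\epsilon_q-1| &&\text{s.t. (1)},\quad c^\top\hat x_q=\epsilon_q\,b^\top y\quad\forall q,\\
\mathbf{GIO}_p:\quad&\min\ \sum_q\|\delta_q\|_p &&\text{s.t. (1)},\quad c^\top(\hat x_q-\delta_q)=b^\top y,\quad \hat x_q-\delta_q\in\mathcal P\quad\forall q.
\end{aligned}
$$
For $\mathbf{GIO}_{\rm R}$, we keep the original conventions that $b\ne0$ and that $\epsilon_q=1$ when $b^\top y=0$. An infeasible problem has value $+\infty$.

We need two standard facts. First, if $c=A^\top y$, then the duality gap is a weighted sum of slacks:
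$$c^\top x-b^\top y=y^\top(Ax-b)\qquad\text{for all }x\in\mathbb R^n. \tag{2}$$
Second, a feasible LP in standard form whose objective is bounded below has a basic optimal solution. A basic feasible solution has no more positive entries than the LP has equality constraints (Bertsimas and Tsitsiklis 1997, Chapter 2).

## 3. Exact solution with an ensemble of decisions

Define the *slack matrix* $S\in\mathbb R^{Q\times m}$ of the observations by
$$S_{qi}=a_i^\top\hat x_q-b_i.$$
By (2), the vector $Sy$ lists their duality gaps. We begin with the two models that penalize this vector.

### 3.1. Objective space

#### 3.1.1. Absolute duality gap

The first statement is Theorem 2 of Babier et al. (2021). Its original proof is already immediate, and we include it for completeness.

**Theorem 1.** *Let $\|\cdot\|_N=\|\cdot\|_\infty$. For $j=1,\dots,n$, obtain $\mathbf{GIO}_{\rm A}(j)$ by replacing the normalization with $c_j\in\{-1,1\}$ and $|c_k|\le1$ for $k\ne j$. Every optimal solution of $\mathbf{GIO}_{\rm A}$ is optimal for some $\mathbf{GIO}_{\rm A}(j)$, and a best solution over these $n$ problems solves $\mathbf{GIO}_{\rm A}$.*

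Fixing the sign of $c_j$ gives $2n$ LPs.

#### 3.1.2. Relative duality gap

The relative gap does not change when $y$ is multiplied by a positive number. The normalization therefore serves only to exclude $c=0$, and it is tempting to replace it by a linear equation. For $w\in\mathbb R^m$, consider
$$\mathbf{LP}(w):\quad\min_{y,u,v\ge0}\ \mathbf 1^\top(u+v)\quad\text{s.t.}\quad Sy=u-v,\quad w^\top y=1.$$
This is the standard form of minimizing $\|Sy\|_1$ over $y\ge0$ with $w^\top y=1$. Its feasible set may contain points with $A^\top y=0$. Our main observation is that they are never basic.

**Lemma 1.** *For every $w$, each basic feasible solution of $\mathbf{LP}(w)$ satisfies $A^\top y\ne0$.*

A zero cost vector needs at least two positive entries of $y$, so that rows of $A$ can cancel. It also makes all $Q$ gaps positive. That requires $Q+2$ positive variables, but there are only $Q+1$ equations.

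**Theorem 2.** *If $\mathbf{LP}(\mathbf 1)$ has value $0$, let $w=\mathbf 1$. Otherwise, choose $w\in\{b,-b\}$ to minimize the value of $\mathbf{LP}(w)$. Then $\mathbf{LP}(w)$ has a basic optimal solution. For any such solution $(y^*,u^*,v^*)$, the vector $c^*=A^\top y^*$ is non-zero, and*
$$(c,y)=(c^*,y^*)/\|c^*\|_N$$
*is optimal for $\mathbf{GIO}_{\rm R}$, with $\epsilon_q=c^\top\hat x_q/b^\top y$ (or $\epsilon_q=1$ if $b^\top y=0$).*

**The original reduction.** Babier et al. (2021) use three sub-problems. Each imposes $c=A^\top y$, $y\ge0$, and $\|c\|_N\ge K$. Two of them minimize $\sum_q|\epsilon_q-1|$ subject to $b^\top y=\sigma$ and $c^\top\hat x_q=\sigma\epsilon_q$, for $\sigma=\pm1$. The third has objective $0$ and requires $b^\top y=0$, $\mathbf 1^\top y=1$, and $c^\top\hat x_q=0$ for all $q$. The threshold is chosen as $K=1/M$, where
$$M=\sup\big\{\max\{|b^\top y|,\mathbf 1^\top y\}\ \big|\ y\ge0,\ \|A^\top y\|_N=1\big\}.$$
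Theorem 2 makes these problems unnecessary, but it also recovers their Proposition 5 and Theorem EC.1.

**Corollary 1.** *For all sufficiently small $K>0$, the three sub-problems have a best solution, and normalizing any best solution solves $\mathbf{GIO}_{\rm R}$. If $M<\infty$, one may take $K=1/M$.*

Finiteness of $M$ is implicit in the original statement. The next example shows that it can fail, and that the word "basic" is needed in Theorem 2.

**Example 1.** Let $\mathcal P=\{x\in\mathbb R\mid x\ge-1,\ -x\ge-1\}$, with one observation $\hat x_1=0$. Then $S=(1,1)$, and every $y\ge0$ with $y_1+y_2=1$ is optimal for $\mathbf{LP}(-b)$. The basic solutions give $c=\pm1$, while their midpoint gives $c=0$. The vectors $y=(1+t,t)$, $t\ge0$, show that $M=\infty$.

### 3.2. Decision space

Let $\mathcal F_i=\{x\in\mathcal P\mid a_i^\top x=b_i\}$. The following is Theorem 3 of Babier et al. (2021).

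**Theorem 3.** *All minima in*
$$\min_{1\le i\le m}\ \min_{\delta_1,\dots,\delta_Q}\Big\{\sum_q\|\delta_q\|_p\ \Big|\ \hat x_q-\delta_q\in\mathcal F_i\ \ \forall q\Big\} \tag{3}$$
*are attained. If $(i,\delta_1,\dots,\delta_Q)$ is optimal for (3), then these perturbations, with $(c,y)=(a_i,e_i)/\|a_i\|_N$, are optimal for $\mathbf{GIO}_p$.*

The two problems admit exactly the same perturbations. Both require the slack matrix of the perturbed points to be non-negative and to have a zero column.

### 3.3. Summary of results and comparison with literature

We now compare the optimal values $z_{\rm A}$ and $z_p$ of $\mathbf{GIO}_{\rm A}$ and $\mathbf{GIO}_p$. Let
$$\kappa=\max\{c^\top d\mid\|c\|_N=1,\ \|d\|_p=1\}.$$

**Theorem 4.** *For arbitrary observations, $z_{\rm A}\le\kappa z_p$. For every choice of the norms, the constant $\kappa$ is best possible, even with one feasible observation. In particular, $z_{\rm A}\le z_p$ holds for all instances if and only if $\kappa\le1$. This is the case for every $p$ when $\|\cdot\|_N=\|\cdot\|_1$.*

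Babier et al. (2021, Theorem 4) state $z_{\rm A}\le z_p$ for feasible data without specifying $\|\cdot\|_N$. Their proof uses the value of $z_{\rm A}$ under the $1$-norm. Theorem 4 covers that case and every other normalization for which the statement is true.

**Example 2.** Let $\mathcal P=\{x\in\mathbb R^2\mid x_1+x_2\ge0\}$, with one observation $(1,1)$. Under the $\infty$-norm normalization, $c=(1,1)$ is forced. Thus $z_{\rm A}=2>\sqrt2=z_2$.

Table 1 sets the proofs side by side.

**Table 1.** Ingredients of the two treatments.

| Result | Babier et al. (2021) | This paper |
|---|---|---|
| Absolute gap | Faces of the cube | Same argument |
| Relative gap | Threshold, auxiliary problem, and decomposition; $12n$ LPs for the $\infty$-norm and $6\cdot2^n$ for the $1$-norm | Count of positive variables; three LPs for any norm |
| Decision space | Complementary slackness, feasible projections, and an exchange lemma | Zero column of a slack matrix |
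| Comparison | Decision space theorem, projection formula of Mangasarian (1999), centroid reduction, and single-point theorem of Chan et al. (2019) | Substitution $\epsilon_q=c^\top\delta_q$ |

The closest precursor of Theorem 2 is in Section EC.2 of Babier et al. (2021). They observe that three LPs suffice *provided* the returned cost vector is non-zero, and otherwise resort to the threshold. Lemma 1 removes this proviso. The scaling $|b^\top y|=1$ appears for one observation in Chan et al. (2019, Proposition 7), following Chan et al. (2014), and is an instance of the transformation of Charnes and Cooper (1962). Counting positive variables is a classical device in the LP treatment of least absolute deviations regression (see Wagner 1959). We know of no earlier use of it to exclude the zero cost vector.

For Theorem 3, the underlying idea remains complementary slackness, as in the original proof, and we claim only a more direct argument. Shahmoradi and Lee (2022, Proposition 2) give a related reduction for a quantile loss. Ahmadi et al. (2026, Proposition 3) describe the decisions that can be made optimal as $\bigcup_i\mathcal F_i$ and restate the enumeration (3).

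The estimate behind Theorem 4 is the usual Hölder inequality. Bounds in the opposite direction require curvature of the forward objective (Bertsimas et al. 2015, Mohajerin Esfahani et al. 2018).

## 4. Conclusion

The exact solution of ensemble inverse linear optimization needs little beyond writing duality gaps as weighted slacks. The zero cost vector, which caused most of the complexity in the relative gap model, is avoided by taking a basic solution. Like the original theorems, our results allow any normalized cost vector. Further restrictions on $c$ can add equations to the LP, and the count in Lemma 1 would then have to be revisited.

# Electronic Companion

## EC.1. Proofs of Statements

**Proof of Theorem 1.** We have $\|c\|_\infty=1$ exactly when all $|c_k|\le1$ and some $c_j=\pm1$. So the feasible set of $\mathbf{GIO}_{\rm A}$ is the union of those of the problems $\mathbf{GIO}_{\rm A}(j)$, and the objectives agree. □

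**Proof of Lemma 1.** Since $w^\top y=1$, we have $y\ne0$. Suppose that $A^\top y=0$. Then $y^\top(Ax-b)$ does not depend on $x$, and it is positive at $x^\circ$. Hence all $Q$ entries of $u=Sy+v$ are positive. A basic feasible solution has at most $Q+1$ positive entries, so $y=y_ie_i$ for some $i$, with $y_i>0$. But then $A^\top y=y_ia_i\ne0$, a contradiction. □

**Proof of Theorem 2.** Let
$$R(y)=\frac{\|Sy\|_1}{|b^\top y|},$$
where $0/0=0$ and $t/0=\infty$ for $t>0$. Eliminating $c$ and the $\epsilon_q$ shows that $\mathbf{GIO}_{\rm R}$ minimizes $R(y)$ over $y\ge0$ with $\|A^\top y\|_N=1$. The value $\infty$ occurs exactly when no feasible $\epsilon_q$ exist. The function $R$ is invariant under positive scaling.

Since $b\ne0$, at least one of $\mathbf{LP}(\pm b)$ is feasible. The selected LP is therefore feasible and bounded below by $0$, so it has a basic optimal solution.

If $\mathbf{LP}(\mathbf 1)$ has value $0$, then $Sy^*=0$ and $R(y^*)=0$. Otherwise, $Sy\ne0$ for every non-zero $y\ge0$. Any such $y$ with $R(y)<\infty$ can then be scaled to satisfy $b^\top y=\pm1$, where $R(y)=\|Sy\|_1$. In both cases, $y^*$ minimizes $R$ over all non-zero $y\ge0$. Lemma 1 gives $A^\top y^*\ne0$, so $y^*$ can be normalized. □

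**Proof of Corollary 1.** Together, the three sub-problems minimize $R$ over the points of
$$\mathcal Y=\{y\ge0\mid |b^\top y|=1\}\ \cup\ \{y\ge0\mid b^\top y=0,\ Sy=0,\ \mathbf 1^\top y=1\}$$
that satisfy $\|A^\top y\|_N\ge K$. Since $R(y^*)<\infty$, we may rescale the vector $y^*$ of Theorem 2 to lie in $\mathcal Y$. For $0<K\le\|A^\top y^*\|_N$, this minimizer of $R$ is feasible, and every feasible point can be normalized. This proves the first claim.

Substituting $y^*/\|A^\top y^*\|_N$ in the definition of $M$ gives $M\ge1/\|A^\top y^*\|_N$, which proves the second. □

**Proof of Theorem 3.** Fix $\delta_1,\dots,\delta_Q$, and let $T_{qi}=a_i^\top(\hat x_q-\delta_q)-b_i$. By (2), the constraints of $\mathbf{GIO}_p$ are (1), $T\ge0$, and $Ty=0$. If they hold, then some $y_i$ is positive, so column $i$ of $T$ is zero. Conversely, if $T\ge0$ and column $i$ is zero, they hold with $(c,y)=(a_i,e_i)/\|a_i\|_N$. Thus $\mathbf{GIO}_p$ and (3) minimize the same function over the same perturbations.

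Each $\mathcal F_i$ is non-empty: by irredundancy, some point violates only constraint $i$, and the segment joining it to $x^\circ$ meets $\mathcal F_i$. Each inner problem in (3) therefore minimizes a norm over a non-empty closed set, and attains its minimum. □

**Proof of Theorem 4.** If $(c,y,\delta_1,\dots,\delta_Q)$ is feasible for $\mathbf{GIO}_p$, then $(c,y)$ with $\epsilon_q=c^\top\delta_q$ is feasible for $\mathbf{GIO}_{\rm A}$, and $|\epsilon_q|\le\kappa\|\delta_q\|_p$. Summing over $q$ gives $z_{\rm A}\le\kappa z_p$. For the $1$-norm normalization, $\kappa\le1$ because $c^\top d\le\|c\|_1\|d\|_\infty\le\|c\|_1\|d\|_p$.

For sharpness, choose $a,d$ with $\|a\|_N=\|d\|_p=1$ and $a^\top d=\kappa>0$. Take $\mathcal P=\{x\mid a^\top x\ge0\}$ and the single feasible observation $d$. Constraint (1) forces $c=a$, so $z_{\rm A}=\kappa$. The perturbation $\delta_1=d$ is feasible, so $z_p\le1$. Hence no smaller constant is valid. □
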